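# Improving Scheffé's Intervals Without Weakening a Significant Contrast

Claude

*Autonomous unpublished manuscript*

Stein-type confidence spheres shorten Scheffé's simultaneous intervals for the mean of a $p$-variate normal distribution, but they erase some of his significant contrasts. We ask whether this loss can be avoided. For known covariance and $p\ge2$, the coverage probability can be improved, with no interval lengthened and every significant interval left unchanged, if and only if $p\ge8$. The condition becomes $p\ge5$ if only the rounded inner limits of significant intervals are protected, and $p\ge3$ if only their signs are. For $p\ge4$, an integral test decides the question for any closed set of protected margins. In no dimension can a sphere or an ellipsoid give such an improvement, even for signs.

KEY WORDS: Simultaneous intervals; Stein estimation; Admissibility; Sets of constant width.

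## 1. INTRODUCTION

After an analysis of variance, an experimenter usually examines many contrasts and reports those whose intervals exclude zero. A method that shortens every interval is of doubtful value to this experimenter if it also withdraws some of the findings. In this paper we determine when the Stein effect is available at no such cost.

Let $X$ be $p$-variate normal with mean $\theta$ and identity covariance matrix, where $p\ge2$, and let $P(\chi_p^2\le c^2)=1-\alpha$, $0<\alpha<1$. In this canonical form a *contrast* is $b'\theta$ for a unit vector $b$. The intervals of Scheffé (1953) are $b'x\pm c$, and a contrast is *significant* if $|b'x|>c$.

Casella and Hwang (1983, Section 5) proposed, for post-ANOVA analysis, the shorter intervals obtained by projecting their empirical Bayes sphere. For $p\ge3$ and $|x|^2>c^2>p$ these are
$$\gamma\, b'x\pm[\gamma(c^2-p\log\gamma)]^{1/2},\qquad \gamma=1-(p-2)/|x|^2. \tag{1.1}$$
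The half-length exceeds $\gamma c$. Thus (1.1) finds no sign that Scheffé's method misses, and for every such $x$ it misses some that Scheffé's method finds.

To ask whether this is necessary, consider any system of intervals $[L(x,b),-L(x,-b)]$. Its confidence set is $C_x=\{\theta: b'\theta\ge L(x,b)\text{ for all }b\}$, and we assume that $\{(x,\theta):\theta\in C_x\}$ is measurable. Let $T\subset[0,\infty)$ be a nonempty closed set of margins. We call the system an *improvement protecting $T$* if
$$\begin{aligned}
&\text{i) } P_\theta(\theta\in C_X)\ge1-\alpha\text{ for all }\theta,\\
&\text{ii) every interval has length at most }2c,\\
&\text{iii) } b'x-c>m\text{ implies }L(x,b)>m,\text{ for all }x,\ b\text{ and }m\in T,
\end{aligned}\tag{1.2}$$
and either i) is strict for some $\theta$, or some interval is shorter than $2c$ for each $x$ in a set of positive measure.

Condition iii) retains each claim "$b'\theta>m$," $m\in T$, that Scheffé's method makes. The choice $T=\{0\}$ protects signs. The choice $T=\{0,h,2h,\dots\}$ protects the limits nearer to zero, as reported to precision $h$. The choice $T=[0,\infty)$ protects these limits exactly. We show that improvements begin in dimensions three, five and eight, respectively.

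Without iii), the critical dimension is three. Following Stein (1962), Brown (1966) and Joshi (1967) proved that the usual set is inadmissible for $p\ge3$, and Joshi (1969) proved that it is admissible for $p\le2$. Hwang and Casella (1982) gave explicit dominating spheres. Sets of smaller volume were developed by Berger (1980), Shinozaki (1989), Tseng and Brown (1997), Samworth (2005) and Efron (2006); see the review by Casella and Hwang (2012). None of this work imposes iii).

Sign determination has been studied from another direction. Benjamini, Madar and Stark (2013) constructed simultaneous intervals for the coordinates of $\theta$ that determine signs more often than the standard ones, but that are sometimes longer. We know of no earlier treatment of the three requirements (1.2) together.

Section 2 contains a geometric inequality, and Section 3 a lower bound for coverage probabilities. In Section 4 we give explicit intervals for $p\ge8$, the integral test, and the impossibility theorem for ellipsoids. Section 5 treats large $p$ and unknown variance, and Section 6 discusses the results and their limitations.

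## 2. PRELIMINARIES

Let $\phi$ be the $N(0,I)$ density, $B$ the ball of radius $c$ about the origin, and $\mu$ the uniform probability on the unit sphere. The letter $k$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$, $c$ and $T$. Put $E=c+T$ and $e_0=\min E$.

Under ii), the set $K_x=x-C_x$ is compact and convex, with diameter at most $2c$. If $K_x=B$, then ii) forces every interval at $x$ to be Scheffé's. If $K_x$ is nonempty, its support function $h_x$ is continuous, so iii) gives
$$h_x(b)\le c\quad\text{whenever } b'x\in E\text{ and } b'x<|x|. \tag{2.1}$$

We use two classical facts (Schneider, 2014, Chapter 7; Groemer, 1996). A set of diameter at most $2c$ has volume at most $\operatorname{vol}B$. Also, by the Aleksandrov–Fenchel inequality between the volume and the second intrinsic volume, a convex body $K$ with support function $h$ satisfies
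$$c^2\left(\frac{\operatorname{vol}K}{\operatorname{vol}B}\right)^{2/p}\le\int\left[h^2-\frac{|\nabla h|^2}{p-1}\right]d\mu. \tag{2.2}$$
For a Lipschitz function $v$ on the sphere, write $\|v\|^2=\int(v^2+|\nabla v|^2)\,d\mu$. The following lemma is in the spirit of the stability estimates of Fuglede (1989) and Maggi, Ponsiglione and Pratelli (2014).

**Lemma 2.1:** Let $K$ be compact and convex with diameter at most $2c$, and let $D=\int_B\phi-\int_K\phi$. Then $D\ge0$, with equality only for $K=B$. Moreover, there is $D_0>0$ such that, if $D\le D_0$, the origin is interior to $K$, and the support function $c+\eta$ and radial function $c+\xi$ of $K$ satisfy
$$\xi\le\eta,\qquad \xi(b)+\xi(-b)\le0,\qquad -\int\xi\,d\mu\le kD,\qquad\|\eta\|^2\le kD.$$

*Proof:* If $\phi_c$ is the value of $\phi$ on the boundary of $B$, then
$$D=\phi_c(\operatorname{vol}B-\operatorname{vol}K)+\int_{K\triangle B}|\phi-\phi_c|,$$
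and both terms are nonnegative. If the origin is not interior to $K$, then $K$ misses half of $B$, and the second term is bounded below. This determines $D_0$.

Let $D\le D_0$ and $V=1-\operatorname{vol}K/\operatorname{vol}B$. We have $-c\le\xi\le\eta\le c$ and $\eta(b)+\eta(-b)\le0$, so $\int\eta\,d\mu\le0$. The two terms of $D$ give $V\le kD$ and $\int\xi^2d\mu\le kD$. Since
$$1-V=\int(1+\xi/c)^pd\mu\le1+\frac pc\int\xi\,d\mu+k\int\xi^2d\mu,$$
it follows that $-\int\xi\,d\mu\le kD$, and hence $\int(\eta-\xi)\,d\mu\le kD$. The inequality $\eta^2\le2\xi^2+4c(\eta-\xi)$ now gives $\int\eta^2d\mu\le kD$. Finally, (2.2) and $(1-V)^{2/p}\ge1-V$ give
$$\int|\nabla\eta|^2d\mu\le(p-1)\Big(c^2V+\int\eta^2d\mu\Big)\le kD.$$
In particular, $D=0$ implies $K=B$. ∥

Our impossibility proofs use the limiting Bayes method of Blyth (1951), as did Joshi (1969). Let $D(x)$ be the value of $D$ for $K_x$. For a positive integrable function $\psi$, define
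$$J(x)=\int(I_{K_x}-I_B)(z)\,\psi(x-z)\phi(z)\,dz.$$
By i) and Fubini's theorem,
$$\int J(x)\,dx=\int\psi(\theta)[P_\theta(\theta\in C_X)-(1-\alpha)]\,d\theta\ge0. \tag{2.3}$$
If $|\nabla\log\psi|\le\epsilon$, then $|J+\psi D|\le\psi(x)\int(e^{\epsilon|z|}-1)\phi(z)\,dz$. Hence, for any $D_1>0$ and all sufficiently small $\epsilon$,
$$J(x)\le-\tfrac12\psi(x)D(x)\quad\text{whenever }D(x)\ge D_1. \tag{2.4}$$

## 3. COVERAGE PROBABILITIES OF PERTURBED INTERVALS

In this section $x$, $\theta$ and the confidence limits are measured in units of $c$. Thus $X\sim N(\theta,c^{-2}I)$, and Scheffé's intervals are $b'x\pm1$. Let $\kappa$ be the density of $|X-\theta|$ at the point 1, and let $M=2(p+c^2)$.

**Theorem 3.1:** Let $L(x,b)=b'x-1-\eta(x,b)$, where $\eta$ is continuously differentiable on $R^p\times\{|b|\le1\}$. Suppose that $|\eta|$, $|\nabla\eta|$ and the Lipschitz constant of $\nabla\eta$ are at most $\beta\le1/5$. Then, with $M'=Me^{2\beta M}$,
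$$P_\theta(\theta\in C_X)-(1-\alpha)\ge\kappa\int\left[\eta-3M'(\eta^2+|\nabla\eta|^2)\right]d\mu(\omega), \tag{3.1}$$
where $\eta$ and $\nabla\eta$ are evaluated at $(\theta+\omega,\omega)$.

*Proof:* Fix a unit vector $\omega$. Let $\eta_0$ and $G$ be the values of $\eta$ and $|\nabla\eta|$ at $(\theta+\omega,\omega)$, and let $y=\eta_0-2G^2$. The observation $x=\theta+(1+\Delta)\omega$ covers $\theta$ if
$$(1+\Delta)b'\omega\le1+\eta(x,b)\quad\text{for all unit vectors }b.$$
This holds for $-1\le\Delta\le-1/2$.

For $\Delta>-1/2$, the left side is at most $1+\Delta-|b-\omega|^2/4$. With $d^2=\Delta^2+|b-\omega|^2$, Taylor's theorem gives
$$\eta(x,b)\ge\eta_0-Gd-\beta d^2/2\ge y-d^2/4.$$
So $\theta$ is covered if $\Delta+\Delta^2/4\le y$. Since $|y|\le1.4\beta$, the number $\Delta_*=y-y^2$ satisfies $|\Delta_*|\le2\beta$ and $\Delta_*^2\le2y^2$. Therefore $\theta$ is covered for all $-1\le\Delta\le\Delta_*$.

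The distance $|X-\theta|$ is independent of the direction $\omega$. The logarithmic derivative of its density is at most $M$ in absolute value on $[1/2,3/2]$. Given $\omega$, the coverage probability therefore exceeds $1-\alpha$ by at least
$$\kappa(\Delta_*-\tfrac12M'\Delta_*^2)\ge\kappa[y-(1+M')y^2].$$
Now use $y^2\le2\eta_0^2+G^2$ and $M'\ge4$. ∥

We apply this with $\eta(x,b)=F(\tau,u)$, where $\tau=|x|^2$ and $u=b'x$. If $F$ is odd in $u$, the intervals are $u-F\pm1$. Writing $W=1+\tau$, the chain rule gives
$$\begin{aligned}|\nabla\eta|&\le W^{1/2}(2|F_\tau|+|F_u|),\\ |\nabla^2\eta|&\le W(4|F_{\tau\tau}|+4|F_{\tau u}|+|F_{uu}|)+2|F_\tau|+|F_u|,\end{aligned}\tag{3.2}$$
the latter almost everywhere, in operator norm.

In (3.1), with $t=|\theta|>0$, we have $u=1+\omega'\theta$ and $\tau=t^2-1+2u$. The density of $u$ under $\mu$ is
$$k_pt^{2-p}q^n\ \text{ for }q>0,\qquad q=t^2-(u-1)^2=\tau-u^2,\qquad n=(p-3)/2, \tag{3.3}$$
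where $k_p$ is a normalizing constant.

Our perturbations are built from the odd function $f(u)=u^3[(1-u^2)^+]^2$. Its derivative is Lipschitz, and equals $u^2(1-u^2)(3-7u^2)$ on $[-1,1]$. Elementary calculus gives
$$|f|\le\tfrac1{10},\quad|f'|\le1,\quad|f''|\le8,\quad f^2\le\tfrac16uf,\quad (f')^2\le16uf. \tag{3.4}$$

## 4. THE CRITICAL DIMENSIONS

We begin with intervals that move only when the contrast is not significant.

**Theorem 4.1:** Let $p\ge8$ and $0<a\le1/[1000(p+c^2)]$. The intervals $\delta(x,b)\pm c$, where
$$\delta(x,b)=b'x\left\{1-a\,\frac{(b'x)^2}{c^2}\left(\frac{[c^2-(b'x)^2]^+}{c^2+|x|^2}\right)^2\right\}, \tag{4.1}$$
coincide with Scheffé's for every significant contrast. Their simultaneous coverage probability is at least $1-\alpha$ for all $\theta$, and exceeds $1-\alpha$ for all $\theta\ne0$.

*Proof:* In units of $c$ we have $F=af(u)W^{-2}$. By (3.2) and (3.4), we may take $\beta=20a$, and
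$$\eta^2+|\nabla\eta|^2\le32a^2uf(u)W^{-3}.$$
At $\theta=0$ the right side of (3.1) vanishes.

Let $t>0$. For $0<u<1$, pair the points $u$ and $-u$ by putting
$$q_\pm=t^2-(1\mp u)^2,\qquad W_\pm=t^2\pm2u=q_\pm+1+u^2.$$
Let $N_\pm=q_\pm^nW_\pm^{-2}$ if $q_\pm>0$, and $N_\pm=0$ otherwise. Note that $N_\pm=q_\pm^{n-2}(q_\pm/W_\pm)^2$, and that $n-2\ge1/2$ because $p\ge8$. If $q_->0$, then, since $q_+-q_-=4u$,
$$N_-/N_+\le(q_-/q_+)^{1/2}\le1-2u/W_+,\qquad W_+=W_-+4u\le3W_-.$$
Thus, with terms for which $q_\pm\le0$ read as zero,
$$N_+-N_-\ge2uN_+/W_+,\qquad N_-/W_-\le3N_+/W_+.$$
These also hold when $q_-\le0$, because $W_+\ge2u$.

Define the positive function
$$g(t)=k_pt^{2-p}\int_0^1uf(u)\frac{N_+}{W_+}\,du=\int_{\{u>0\}}\frac{uf(u)}{(t^2+2u)^3}\,d\mu .$$
By (3.3),
$$\int\eta\,d\mu\ge2ag(t),\qquad\int(\eta^2+|\nabla\eta|^2)\,d\mu\le128a^2g(t). \tag{4.2}$$
Hence, for any $a\le1/100$,
$$P_\theta(\theta\in C_X)-(1-\alpha)\ge a\,(2-384aMe^{40aM})\,\kappa\, g(t). \tag{4.3}$$
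For the stated range of $a$, the factor in parentheses is at least 1. ∥

We shall need the size of $g$. For $p\ge8$,
$$\frac{t^2}{kp(1+t)^9}\le g(t)\le\frac{k\,t^2}{(1+t)^9}, \tag{4.4}$$
where the constant on the left is absolute. For the lower bound, let $Y=-\omega'\theta/t$. The event $1/4\le(1+t)\sqrt p\,Y\le1/2$ has probability at least $1/[k(1+t)]$, and on it $u\ge1/2$ and $1-u^2\ge tY$. For the upper bound, use $1-u^2\le2t$ when $t\le2$. When $t>2$, use the fact that the density (3.3) is at most $k/t$.

Part of the gain in coverage can be exchanged for length.

**Corollary 4.1:** For $p\ge8$ there is a system, with coverage probability at least $1-\alpha$ and greater than $1-\alpha$ for $\theta\neq0$, whose intervals are all shorter than Scheffé's whenever $|x|\ne c$. Each significant contrast receives an interval in the interior of Scheffé's.

*Proof:* In units of $c$, replace $F$ by $F-\epsilon F_0$, where $F_0=(\tau-1)^2(1+\tau)^{-6}$. This reduces each half-length by $\epsilon F_0$. In (3.1) we have $|\tau-1|\le t(t+2)$ and $1+\tau\ge(1+t)^2/5$. By (4.4), each of $F_0$, $F_0^2$ and $|\nabla F_0|^2$ is then at most $kg(t)$. By (4.2), the gain in coverage is at least $\kappa g(t)(2a-ka^2-k\epsilon)$. Choose $a$ small, and then $\epsilon$ small. ∥

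We turn to a general set of margins. Define
$$S(r)=\sum u_2^2(u_2-u_1)^3,$$
where the sum is over the component intervals $(u_1,u_2)$ of $(0,r)\setminus E$. The function $S$ is positive and nondecreasing. It measures the room that iii) leaves for moving the intervals.

**Theorem 4.2:** Let $\mathcal I=\int_1^\infty r^{6-p}S(r)^{-1}\,dr$.

(a) If $p\ge3$ and $\mathcal I<\infty$, there is an improvement protecting $T$.

(b) Suppose that $p\ge4$ and $\mathcal I=\infty$; or that $p=3$ and the components of $(0,\infty)\setminus E$ have bounded length; or that $p=2$. Then every system satisfying (1.2) coincides with Scheffé's for almost every $x$.

*Proof:* See the Appendix.

**Corollary 4.2:** Let $p\ge2$ and $h>0$. An improvement protecting $T$ exists

- for $T=\{0\}$, if and only if $p\ge3$;
- for $T=\{0,h,2h,\dots\}$, if and only if $p\ge5$;
- for $T=[0,\infty)$, if and only if $p\ge8$.

In particular, an improvement that leaves every significant interval unchanged exists if and only if $p\ge8$.

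*Proof:* For large $r$, $S(r)$ is of exact order $r^5$, $r^3$ and $1$, respectively. In the last two cases the components have bounded length. The final assertion follows from the third case and Theorem 4.1. ∥

The defect of (1.1) cannot be repaired by another choice of center and radius, or by passing to ellipsoids.

**Theorem 4.3:** Let $p\ge2$, and let $T$ be any set of margins, for instance $\{0\}$. Suppose that the intervals $b'\delta(x)\pm|A(x)b|$ satisfy (1.2), where $\delta$ and $A$ are measurable and $A(x)$ is symmetric and nonnegative definite. Then $\delta(x)=x$ and $A(x)=cI$ for almost every $x$.

*Proof:* Put $r=|x|$, $d=x-\delta(x)$, $d_1=d'x/r$ and $H=cI-A(x)$. By ii), $H$ is nonnegative definite. By (2.1), if $b'x=e_0<r$, then $b'd\le c-|Ab|\le b'Hb$. Average this over all such $b$. For $r\ge r_0$, a constant, the average of $bb'$ is at most $I/(p-1)$. Since $e_0\ge c$, we obtain
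$$(p-1)\,c\,d_1^+/r\le\operatorname{tr}H\qquad(r\ge r_0). \tag{4.5}$$

For $R_1\ge R$, with $R$ large, take
$$\psi(\theta)=(1+|\theta|^2/R^2)^{-(p-3/2)/2}\,(1+|\theta|^2/R_1^2)^{-1}.$$
This is integrable, and $|\nabla\log\psi|\le k/R$. Let $\chi(z)=\psi(x-z)/\psi(x)$. On $|z|\le2c$, the function $\chi-1$ and its first two derivatives are $O(1/R)$, uniformly in $x$ and $R_1$.

Suppose first that $|d|+\operatorname{tr}H\le\epsilon$, and expand
$$\int_{K_x}\chi\phi=\det(A/c)\int_B(\chi\phi)(d+Az/c)\,dz$$
in $(d,H)$. Let $k_0$ be the density of $\chi_p$ at $c$. The linear term is $k_0\int(b'd-b'Hb)\chi(cb)\,d\mu$. With $\chi$ replaced by 1, the expansion reads
$$-D=-\frac{k_0}p\Big[\operatorname{tr}H+\frac c2|d|^2\Big]+O\big(\epsilon\operatorname{tr}H+\epsilon|d|^2\big).$$
Restoring $\chi$ changes the second derivatives by $O(1/R)$.

By symmetry and the divergence theorem,
$$\int b\,\chi(cb)\,d\mu=\frac cp\,\lambda\,\frac xr,\qquad 0\le\lambda\le\sup_B|\nabla\chi|.$$
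Thus, if $\epsilon$ is small and $R$ is large,
$$\frac{J(x)}{\psi(x)}\le\frac{k_0}p\Big[c\lambda d_1^+-\Big(1-\frac1{8p}\Big)\operatorname{tr}H-\frac c4|d|^2\Big].$$

Always $\lambda\le k/R$. After increasing $r_0$, we also have $\lambda\le(p-5/4)/r+k/(R_1+r)$ for $r\ge r_0$. By (4.5),
$$c(p-5/4)d_1^+/r\le[1-1/(4p)]\operatorname{tr}H.$$
Completing the square in $|d|$, and using $D\le k(\operatorname{tr}H+|d|^2)$, gives
$$J(x)\le-\psi D/k+k\psi\,(R_1+r)^{-2}+kR^{-2}I(r<r_0). \tag{4.6}$$

If $|d|+\operatorname{tr}H>\epsilon$, then $D$ is bounded away from zero, by Lemma 2.1, continuity, and the fact that $D\to1-\alpha$ as $|d|\to\infty$. In this case (4.6) follows from (2.4).

Integrating (4.6) and using (2.3),
$$\int_{|x|\le R}D\,dx\le kR^{p-3/2}\int_0^\infty\frac{r^{1/2}\,dr}{(R_1+r)^2}+kR^{-2}.$$
Let $R_1\to\infty$ and then $R\to\infty$. It follows that $D=0$ almost everywhere. ∥

## 5. COMMENTS AND GENERALIZATIONS

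The gain in Theorem 4.1 is small, but it is only polynomially small in $p$. It can therefore pay for an intersection with a much smaller sphere.

**Theorem 5.1:** Fix $\alpha$, and let $a=1/[1000(p+c^2)]$. Put
$$\gamma=(1-p/|x|^2)^+,\qquad v^2=p\gamma+40[p\log(p+|x|^2)]^{1/2}.$$
Intersect each interval of Theorem 4.1 with $\gamma b'x\pm v$. For all sufficiently large $p$, the resulting system satisfies (1.2) with $T=[0,\infty)$, and each significant contrast receives a subinterval of Scheffé's. As $p\to\infty$, the lengths are at most $2c[\gamma^{1/2}+o(1)]$, uniformly in $x$ and $b$.

*Proof:* Here constants depend only on $\alpha$. Recall that $c=\sqrt p+O(1)$, and put $r=|x|$. The intersections are nonempty, because the centers differ by at most $ac+\sqrt p\le c+v$. The length bound follows from $v$ when $r\le p$, and from ii) when $r>p$. Only i) remains. Let $C_x$ be the set of Theorem 4.1.

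Suppose $|\theta|<1$ and $\theta\in C_x$. Taking $b=x/r$ shows that $r\le c+1$. Hence $|\theta-\gamma x|=O(1)\le v$, and no coverage is lost.

Now let $|\theta|\ge1$. Since $\kappa\ge1$ for large $p$, (4.3) and (4.4) show that $C_X$ has excess coverage at least
$$[kp^3(1+|\theta|/c)^9]^{-1}\ge(p+|\theta|^2)^{-5}.$$
Put $z=x-\theta$, $Y_1=\theta'z$, $Y_2=|z|^2-p$ and $\lambda^2=12\log(p+|\theta|^2)$. If $\theta\in C_x$, then $|z|^2\le2p$, so $|Y_2|\le p$. We use the standard bound $P(|Y_2|>y)\le2e^{-y^2/(8p)}$ for $0\le y\le p$. It shows that, apart from an event of probability at most $4e^{-\lambda^2/2}\le(p+|\theta|^2)^{-5}$, coverage by $C_x$ implies
$$|Y_1|\le\lambda|\theta|,\qquad|Y_2|\le2\lambda\sqrt p.$$

If $r^2>p$, then $|\theta|\le3r$ and
$$|\theta-\gamma x|^2=p\gamma+(1-2p/r^2)Y_2-2pY_1/r^2.$$
If $r^2\le p$, then $|\theta|\le3\sqrt p$ and $|\theta|^2\le|Y_2|+2|Y_1|$. In both cases $|\theta-\gamma x|^2\le p\gamma+8\lambda\sqrt p$. This is at most $v^2$, because $p+|\theta|^2\le(p+r^2)^2$. The coverage lost is thus no greater than the excess. ∥

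The factor $\gamma^{1/2}$ is familiar from the asymptotic theory of Stein spheres (Beran, 1995). It cannot be lowered for the longest interval, even if iii) is dropped. To see this, fix $\rho>1$, put $\gamma_0=1-1/\rho$, and give $\theta$ the prior $N(0,(\rho-1)I)$. Then $|X|^2/p\to\rho$ in probability. By the first assertion of Lemma 2.1, rescaled, a convex set of diameter at most $2c\ell$ has posterior probability at most $P(\gamma_0\chi_p^2\le\ell^2c^2)$. This tends to zero if $\ell^2<\gamma_0$. So no $1-\alpha$ systems can have all lengths at most $2c\ell$ throughout a fixed neighborhood of $|x|^2/p=\rho$.

Full protection therefore costs nothing, to first order, in the length of the longest interval. For (1.1) the limiting factor is $[\gamma(1-\log\gamma)]^{1/2}$. At $|x|^2=2p$ this is $.92$, against $.71$ in Theorem 5.1.

Theorem 4.1 also extends to an estimated variance. Let $X\sim N(\theta,\sigma^2I)$, let $\nu s^2/\sigma^2\sim\chi^2_\nu$ independently, and let $c^2=pF_{\alpha,p,\nu}$. Scheffé's intervals are now $b'x\pm cs$.

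**Theorem 5.2:** Let $p\ge8$, and replace $c$ by $cs$ in the intervals of Theorem 4.1. If $a>0$ is sufficiently small, depending on $p$, $\nu$ and $\alpha$, the conclusions of that theorem hold for all $\sigma$.

*Proof:* Take $\sigma=1$ and $t=|\theta|/c$. Given $s$, apply (4.3) with $cs$ in place of $c$, and then average over $s$. The case $\theta=0$ is as before. For $t>0$ the gain is at least
$$a\,\mathrm E\big[(2-384aM_se^{40aM_s})\,\kappa_s\,g(t/s)\big],$$
where $M_s=2(p+c^2s^2)$ and $\kappa_s$ is a constant multiple of $s^pe^{-c^2s^2/2}$. By (4.4), the ratio $g(t/s)/g(t)$ lies between $k^{-1}\min(s^{-2},s^7)$ and $k\max(s^{-2},s^7)$. For $a\le1/200$, the expectation is therefore at least $g(t)(1/k-ka)$, where $k$ may depend on $\nu$ but not on $a$ or $t$. ∥

A covariance matrix $\sigma^2\Sigma$ with $\Sigma$ known is handled by standardizing. In the one-way layout, the condition $p\ge8$ means nine or more groups.

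## 6. REMARKS

A heuristic count explains the number eight. When $|x|=r$ is large, the nonsignificant contrasts occupy a band of width about $1/r$ around the equator of the unit sphere. Moving their intervals by $\epsilon$ shifts the centroid of the confidence set by about $\epsilon/r^2$, and costs about $\epsilon^2r$ in volume. The Stein gain is the divergence of the inward shift, which is of order $\epsilon/r^3$. The best balance is at $\epsilon=r^{-4}$, and the divergence of a radial field of size $r^{-6}$ is $(p-7)r^{-7}$.

The results also bear on the proper shape of a confidence set, a question left open by Casella and Hwang (1983). The perturbation in (4.1) has small second derivatives, so it defines a support function, and the confidence set is a convex body of constant width $2c$. Theorem 4.3 shows that, under (1.2), some departure from ellipsoids is unavoidable.

There are several limitations. The constants are conservative: the gain guaranteed by Theorem 4.1 is numerically tiny, and Theorem 5.1 becomes effective only for very large $p$. The impossibility results assume a known variance. Finally, when $p=3$, $\mathcal I=\infty$ and the components of $(0,\infty)\setminus E$ have unbounded length, Theorem 4.2 gives no answer.

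## APPENDIX: PROOF OF THEOREM 4.2

### Proof of (a)

We work in units of $c$, which does not affect the convergence of $\mathcal I$.

*The perturbation.* For $j\ge0$, define an odd function $f_j$ as follows. On each component $(u_1,u_2)$ of $(0,2^j)\setminus E$, of length $\ell$, put
$$f_j(u)=Z_j^{-1}u_2\ell^2f(y),\qquad y=(u-u_1)/\ell.$$
Put $f_j=0$ elsewhere on $[0,\infty)$, and choose $Z_j$ so that $\int_0^\infty uf_j\,du=1$. Since $u_2y\le u\le u_2$, the ratio $Z_j/S(2^j)$ is bounded above and below. By (3.4), $f_j'$ is Lipschitz, and
$$|f_j|+2^j|f_j'|+4^j|f_j''|\le k8^j/Z_j,\qquad f_j^2+4^j(f_j')^2\le k4^juf_j/Z_j. \tag{A.1}$$

Choose a smooth $\lambda\ge0$, supported in $[4,64]$ and equal to 1 on $[16,32]$, such that the functions $\lambda_j(\tau)=\lambda(4^{-j}\tau)$, $j\ge0$, sum to 1 for $\tau\ge16$. Put
$$R_j=2^{-j/2}+\sum_{i\ge0,\ |i-j|\le2}\frac{2^{i(7-p)}}{Z_i},\qquad\rho(\tau)=\frac1\tau\sum_jR_j\lambda_j(\tau).$$
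Because $\mathcal I<\infty$ and $S$ is nondecreasing, $\sum R_j<\infty$. Thus $\rho$ is integrable on $[16,\infty)$, and there
$$\tau^{-5/4}/k\le\rho\le k/\tau,\qquad|\rho'|\le k/\tau^2.$$

Let $\tau_0=4^{j_0+2}$, with $j_0$ large. Define $\Phi=0$ for $\tau\le\tau_0$, and
$$\Phi(\tau)=\int_{\tau_0}^\tau\min\{4(s/\tau_0-1),1\}\,\rho(s)\,ds\qquad(\tau>\tau_0).$$
Then $\Phi$, $\tau\Phi'$ and $\tau^2\Phi''$ are bounded, uniformly in $j_0$. Finally, put
$$N(\tau,u)=\Phi(\tau)\sum_j\lambda_j(\tau)f_j(u),\qquad F(\tau,u)=a(\tau-u^2)^{-n}N(\tau,u).$$
On the support of $N$ we have $u^2\le\tau/4$. Set $F=0$ off this support.

By (3.2) and (A.1), Theorem 3.1 applies for small $a$, with
$$\beta\le ka\sup_j2^{j(6-p)}/Z_j\le ka.$$
The intervals $u-F\pm1$ satisfy ii). They satisfy iii) because, for small $a$, $u-F$ is strictly increasing in $u$, and $F=0$ for $u\in E$.

*The coverage.* At $\theta=0$ the right side of (3.1) vanishes. For $t>0$, write $w=t^2-1$. By (3.3), the right side of (3.1) is a positive multiple of $a\Gamma-3M'\Gamma_1$, where
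$$\Gamma=\int_0^\infty[N(w+2u,u)-N(w-2u,u)]\,du,\qquad\Gamma_1=\int q^n(\eta^2+|\nabla\eta|^2)\,du.$$
Only points with $\tau=w+2u\ge\tau_0$ and $|\tau-w|\le\sqrt\tau$ contribute. For these, $\tau/w$ is close to 1.

Suppose $w\ge3\tau_0/2$. Every contributing index $j$ is within 2 of every $i$ for which $\lambda_i(w)>0$. We have $|(\Phi\lambda_j)''|\le k16^{-j}$ and $\int_0^\infty u^2f_j\,du\le2^j$. Taylor's theorem therefore gives
$$\Gamma=4\sum_j(\Phi\lambda_j)'(w)+O(w^{-3/2})=4\rho(w)+O(w^{-3/2})\ge\rho(w),$$
once $j_0$ is large enough. We now fix $j_0$. By (3.2) and (A.1), summing over the contributing indices,
$$\Gamma_1\le ka^2w^{1-n}\sum_j Z_j^{-1}\le ka^2w^{-1}\sum_j2^{j(7-p)}Z_j^{-1}\le ka^2\rho(w).$$

Suppose instead that $w<3\tau_0/2$. Only $\tau\le2\tau_0$ is involved, and there $N=\Phi f_{j_0}$. On $[\tau_0,2\tau_0]$, the functions $\Phi$ and $\Phi'$ are comparable to $(\tau-\tau_0)^2$ and $\tau-\tau_0$. Hence $\Phi'\ge\Phi/k$ and $(\Phi')^2\le k\Phi$. The first inequality gives
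$$\Phi(w+2u)-\Phi(w-2u)\ge u\Phi(w+2u)/k\qquad(0<u\le2^{j_0}).$$
The second, with (A.1) and the monotonicity of $\Phi$, gives
$$\Gamma_1\le ka^2\int_0^\infty uf_{j_0}(u)\Phi(w+2u)\,du\le ka^2\Gamma.$$

In both cases $\Gamma\ge0$ and $\Gamma_1\le ka^2\Gamma$. So i) holds for small $a$, and it is strict for large $|\theta|$. ∥

### Proof of (b)

We return to the original units, and write $r=|x|$ and $u=b'x$.

**Lemma A1:** Let $p\ge3$ and $r\ge8c+2e_0$. Let $v\ge0$ be a Lipschitz function on the sphere that vanishes wherever $u\in E\cap[0,r)$. Then
$$\Big[\int(c+u)^+v\,d\mu\Big]^2\le Q(r)\|v\|^2, \tag{A.2}$$
where
$$Q(r)=kr^{-3}\Big[1+\sum\int_{u_1}^{u_2}u_2^2(u_2-u)^2(1-u^2/r^2)^{(p-5)/2}du\Big]$$
and the sum is over the components of $(e_0,r)\setminus E$.

*Proof:* Along each meridian through $\pm x/r$, the coordinate $u$ has density $k_pr^{-1}m(u)$, where $m(u)=(1-u^2/r^2)^n$. Also $|\nabla v|^2\ge(r^2-u^2)v_u^2$. On a component $(u_1,u_2)$, the function $v$ vanishes at $u_1$ and $m$ is nonincreasing. Hence
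$$\int_{u_1}^{u_2}(c+u)vm\,du\le2u_2\int_{u_1}^{u_2}(u_2-u)|v_u|m\,du.$$
On $(-c,e_0)$, the weight $m$ is bounded above and below, and $v$ vanishes at $e_0$. The corresponding integral is therefore at most $k\int_{-c}^{e_0}|v_u|m\,du$. Add these bounds, average over meridians, and apply the Cauchy–Schwarz inequality. ∥

Inequality (A.2) also holds trivially with $Q=(c+r)^2$. We use this value for $p=2$, and the smaller of the two values for $p\ge3$.

For $p\ge4$, the weight in $Q$ is at most $(1-u/r)^{-1/2}$. The integral of this over $r\in[2^j,2^{j+1}]$, $r>u$, is at most $k2^j$. So the average of $Q$ over $[2^j,2^{j+1}]$ is at most $k8^{-j}S(2^{j+1})$. For $p=3$, with components of length at most $\ell$, we have $(u_2-u)^2/(1-u^2/r^2)\le\ell r$, so $Q\le kr$.

Put $w_j=2^{j(p-7)}S(2^{j+2})$ if $p\ge4$, and $w_j=1$ otherwise. In each case of (b), for large $j$,
$$\int_{2^j}^{2^{j+1}}r^{p-5}Q(r)\,dr\le k\min(w_{j-1},w_j,w_{j+1}),\qquad\text{and}\qquad\sum_j\frac1{w_j}=\infty. \tag{A.3}$$

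*The prior.* Given a large $j_0$, choose $j_1$ so that $\Omega=\sum_{j_0\le j<j_1}w_j^{-1}\ge j_0$. Put $\Delta_j=1/(\Omega w_j)$ for $j_0\le j<j_1$, and $\Delta_j=0$ otherwise. Let $\zeta_0$ be the continuous function that equals 1 on $(-\infty,2^{j_0}]$ and decreases linearly by $\Delta_j$ on each $[2^j,2^{j+1}]$. For a small $\epsilon\le1$, not depending on $j_0$, define
$$\zeta(t)=\int_0^\infty\zeta_0(t-s)\,\epsilon e^{-\epsilon s}\,ds,\qquad\psi(\theta)=\zeta(|\theta|)^2.$$
Then $\psi$ is positive and integrable, and equals 1 for $|\theta|\le2^{j_0}$. Since $\zeta'=\epsilon(\zeta_0-\zeta)$, we have $0\le-\zeta'\le\epsilon\zeta$.

Let $G(r)=\sup_{|t-r|\le2c}|\zeta'(t)|$. Then $G\le k\epsilon\zeta$, and $G=0$ for $r<2^{j_0-1}$. Splitting the integral for $\zeta'$ at $s=r/4$ gives
$$G(r)\le k2^{-j}(\Delta_{j-1}+\Delta_j+\Delta_{j+1})+e^{-\epsilon r/4}\qquad(2^j\le r\le2^{j+1}).$$
By (A.3) and $\sum w_j\Delta_j^2=1/\Omega$,
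$$\int G^2r^{p-3}Q\,dr\le\frac k{j_0}+k\int_{2^{j_0-1}}^\infty r^{p-1}e^{-\epsilon r/2}dr\longrightarrow0\qquad(j_0\to\infty). \tag{A.4}$$

*The pointwise bound.* We claim that
$$J(x)\le-\tfrac12\psi(x)D(x)+kG(r)^2Q(r)/r^2, \tag{A.5}$$
where the last term is read as zero for $r<2^{j_0-1}$. If $D>D_0$, this is (2.4). If $D\le D_0$, then $K_x$ lies in the ball of radius $2c$ about the origin. So $J=-\psi D$ when $r<2^{j_0-1}$.

In the remaining case, write $z=sb$ with $0\le s\le2c$. Then
$$|x-z|-r=\frac{s^2-2su}{|x-z|+r}.$$
Since $\psi$ is radially nonincreasing, it follows, with $\Lambda=\zeta(r)G(r)/r$, that
$$-k\Lambda(c-u)^+\le\psi(x-z)-\psi(x)\le k\Lambda u^+.$$
In the notation of Lemma 2.1, integration along rays gives
$$J+\psi D\le k\Lambda\int[u^+\xi^++(c-u)^+\xi^-]\,d\mu.$$

Now $\xi^+\le\eta^+$, and
$$\xi^-(b)\le\eta^+(-b)-[\xi(b)+\xi(-b)].$$
The last bracket is nonpositive, and its integral is at least $-kD$. By (2.1), inequality (A.2) applies to $\eta^+$, and $\|\eta^+\|^2\le kD$. Hence
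$$J+\psi D\le k\Lambda\Big[\int(c+u)^+\eta^+d\mu+rD\Big]\le\frac{k\zeta G}{r}(QD)^{1/2}+k\epsilon\psi D.$$
For small $\epsilon$, this implies (A.5).

Combining (2.3), (A.4) and (A.5), we find that $\int_{|x|\le2^{j_0}}D(x)\,dx\to0$ as $j_0\to\infty$. Thus $D=0$ almost everywhere, and $K_x=B$ for almost every $x$. ∥
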